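# When Is Oracle Drift Second Order? Minimax Rates for Misspecified Nonstationary Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least squares prediction from independent observations when the best predictor in a class $\mathcal H$ moves by at most $\kappa$ per step. The rest of the distribution may change freely, subject to bounded second moments and feature densities bounded above and below. We consider symmetric convex classes with approximation order $r$ and a matching richness condition, such as Hölder balls. For small $\kappa$ and horizons $T\ge\kappa^{-2}$, we determine the minimax time-averaged excess risk. Under correct specification it is $\kappa^{2r/(3r+1)}$, the rate obtained when drift enters quadratically. Under misspecification, estimators with values in $\mathcal H$ keep this rate for $r>1$ and slow down to $\kappa^{r/(r+1)}$ for $r<1$. Unrestricted estimators keep it for $r>1/3$ and slow down to $\kappa^{r}$ for $r<1/3$. These rates are exact up to constants, and up to one logarithm at the two thresholds. They are attained by two stochastic gradient recursions. By contrast, the oracle drift of any nonrandom weighting scheme is at least first order in the worst case.

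## 1 Introduction

A forecaster observes $X_1,\dots,X_{t-1}$, where $X_i=(Y_i,Z_i)\sim P_i$, and chooses a predictor $\hat h_t$ for time $t$. Write

$$R_t(h)=\mathbb E\big(Y_t-h(Z_t)\big)^2,\qquad h_t^*(z)=\mathbb E[Y_t\mid Z_t=z],\qquad \bar h_t=\arg\min_{h\in\mathcal H}R_t(h)$$

for the risk, the regression function, and the in-class oracle. Weighted empirical risk minimization (ERM) with weights $w$ estimates the minimizer $\bar h_w$ of $R^w=\sum_{i<t}w_iR_i$ over $\mathcal H$.

Brock and Nagler (2026b) propose measuring nonstationarity by the oracle drift $R_t(\bar h_w)-R_t(\bar h_t)$ instead of a discrepancy. Their regression results support two conclusions: changes that leave the oracle in place are harmless, and a movement of the oracle costs only its square. Their quadratic excess-risk bounds assume correct specification or interior oracles. Neither holds for a misspecified smoothness ball. There the oracle lies on the boundary, and $h_t^*$ can jump along a normal direction without moving it. We determine when the two conclusions survive in this case.

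**Related Work.** Discrepancy bounds control the change of the whole risk surface (Mohri and Muñoz Medina, 2012; Hanneke and Yang, 2019). Fast rates for weighted ERM are given by Brock and Nagler (2026a), and adaptive windows by Huang and Wang (2025). Dynamic regret bounds restrict only a comparator path (Zinkevich, 2003), and curvature improves them in finite dimension (Baby and Wang, 2021, 2022).

The closest work concerns classes with metric entropy of order $x^{-\alpha}$ at scale $x$. With $n$ iid observations, Rakhlin, Sridharan and Tsybakov (2017) bound the misspecified excess risk by $n^{-2/(2+\alpha)}$ for $\alpha<2$ and by $n^{-1/\alpha}$ for $\alpha>2$. They also construct a class with lower bound $n^{-1/(\alpha-1)}$. The first two rates govern adversarial online regression as well (Rakhlin and Sridharan, 2014; Gaillard and Gerchinovitz, 2015).

A moving predictor can be viewed as one function of time and features (see, e.g., Jacobsen et al., 2025). For Hölder functions moving at sup-norm speed $\kappa$, this corresponds to $n=1/\kappa$ and $\alpha=1+1/r$. The online bounds then yield the exponents $2r/(3r+1)$ and $r/(r+1)$, which are therefore not new as upper bounds in that setting. The adversarial lower bounds, however, do not apply to independent data with spread-out features and an oracle as comparator. We show that in this statistical problem the exponent $r/(r+1)$ is optimal for estimators in $\mathcal H$ when $r<1$, and that leaving $\mathcal H$ improves it for every such $r$.

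**Problem Formulation.** Fix a known probability measure $\mu$ on the feature space. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mu)$, let $\phi_1,\phi_2,\dots$ be orthonormal, and let $\Pi_q$ project onto the span of $\phi_1,\dots,\phi_q$. Throughout, $\mathcal H$ is a compact convex subset of the unit ball that contains $0$. We use the following conditions, with $0<\gamma\le1\le\Gamma$, $B\ge5$, and $L,r,c_0,C_0>0$.

- **(A1)** The observations are independent, $\mathbb EY_t^2\le B$, and $Z_t$ has a $\mu$-density with values in $[\gamma,\Gamma]$.
- **(A2)** $\sum_{j\le q}\phi_j(z)^2\le Lq$ for all $z$ and $q$.
- **(A3)** $\|h-\Pi_qh\|\le C_0q^{-r}$ for all $h\in\mathcal H$ and $q\ge1$.
- **(A4)** $\mathcal H=-\mathcal H$, and $c_0q^{-r-1/2}\sum_{j=1}^q\xi_j\phi_{q+j}\in\mathcal H$ for all $q\ge1$ and $\xi\in[-1,1]^q$.

Condition (A4) is used only for lower bounds. Hölder balls of smoothness $\sigma$ on $[0,1]^d$ satisfy (A2)–(A4) with $r=\sigma/d$ (Appendix D). Constants in $\lesssim$ and $\asymp$ depend only on the constants in these conditions.

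For $0<\kappa\le1$, let $\mathfrak P_\kappa$ contain all sequences $(P_1,\dots,P_T)$ that satisfy (A1) and

$$\|\bar h_t-\bar h_{t-1}\|\le\kappa,\qquad t=2,\dots,T.$$

The noise, the feature density, and the misspecification $h_t^*-\bar h_t$ may change abruptly at every step. We evaluate possibly randomized estimators by

$$\mathcal E=\frac1T\sum_{t=1}^T\mathbb E\big[R_t(\hat h_t)-R_t(\bar h_t)\big].$$

An estimator is *proper* if $\hat h_t\in\mathcal H$ for all $t$.

**Contribution.** Under (A1)–(A4), for small $\kappa$ and $T\ge\kappa^{-2}$:

1. We show that the oracle drift of nonrandom weights can be first order in $\kappa$, and that no estimator attains the correctly specified rate at a prescribed time (Section 2).
2. We bound $\mathcal E$ for a projected and a linear stochastic gradient recursion. Both bounds are quadratic in $\kappa$, and the linear recursion has a smaller variance term (Sections 3 and 4).
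3. We determine the minimax rates. Up to a logarithm at the thresholds, misspecification is free for proper estimators exactly when $r\ge1$, and for unrestricted estimators exactly when $r\ge1/3$ (Theorem 5.1).

## 2 Related Drift Measures

We first examine the weighted oracle drift and the excess risk at a fixed time. Both propositions are proved in Appendix C.

**Weighted Oracle Drift.** For a window of length $N$, correct specification and stationary features give an oracle drift of at most $(\kappa N)^2$. Misspecification removes the square, whatever the shape of the weights.

**Proposition 2.1.** *Assume (A3) and (A4), and let $N\ge128$. For each $t>T/2$, let $w=w^{(t)}$ be a nonrandom probability vector on $\{1,\dots,t-1\}$ with effective sample size $1/\sum_iw_i^2\ge N$. There is a sequence in $\mathfrak P_\kappa$ with stationary features for which, at no fewer than $T/250$ times $t$,*

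$$R_t(h)-R_t(\bar h_t)+2\big\{R^w(h)-R^w(\bar h_w)\big\}\gtrsim\min\{1,\kappa N\}\qquad\text{for all }h\in\mathcal H .$$

Taking $h=\bar h_w$ bounds the oracle drift from below. The same conclusion holds for every predictor in $\mathcal H$ whose weighted estimation error is small compared with $\min\{1,\kappa N\}$.

Adding the usual estimation rate $N^{-2r/(2r+1)}$ to the oracle drift therefore cannot certify a rate faster than $\kappa^{2r/(4r+1)}$. For $r>1/2$ this is polynomially slower than the optimal proper rate.

**Risk at a Fixed Time.** Misspecification can appear at the last moment, which makes averaging over time necessary.

**Proposition 2.2.** *Assume (A3) and (A4). For all sufficiently small $\kappa$ and $T\ge\kappa^{-2}$, every estimator satisfies*

$$\sup_{\mathfrak P_\kappa}\mathbb E\big[R_T(\hat h_T)-R_T(\bar h_T)\big]\gtrsim\kappa^{r/(2r+1)}.$$

This is of larger order than $\kappa^{2r/(3r+1)}$ for every $r>0$.

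## 3 General Results

Choose a dimension $Q$, a horizon $s\ge1$, and factors $a_1=1$ and $a_2,\dots,a_Q\in(0,1]$. Put

$$\Phi=(\phi_1,\dots,\phi_Q)^\top,\qquad A=\operatorname{diag}(a_j),\qquad\Lambda=A^{1/2}/s .$$

Both estimators start from $\beta_1=0\in\mathbb R^Q$ and update with

$$g_t=\big(Y_t-\beta_t^\top\Phi(Z_t)\big)\Phi(Z_t).$$

Their bounds involve a variance term, a shrinkage cost, and a truncation error:

$$V_\omega=\sup_z\frac1s\sum_{j\le Q}a_j^{\omega/2}\phi_j(z)^2,\qquad S=\sup_{h\in\mathcal H}\sum_{j\le Q}(a_j^{-1}-1)\langle h,\phi_j\rangle^2,\qquad\delta=\sup_{h\in\mathcal H}\|h-\Pi_Qh\|.$$

The proofs are in Appendix A.

### 3.1 Projection

Let $\Theta\subset\mathbb R^Q$ be the set of coefficient vectors of $\Pi_Q\mathcal H$, and write $\|x\|_M^2=x^\top Mx$. Define

$$\beta_{t+1}=\arg\min_{\beta\in\Theta}\|\beta-\beta_t-\Lambda g_t\|_{\Lambda^{-1}}.\tag{1}$$

Let $\hat h_t$ be the element of $\mathcal H$ of least norm whose first $Q$ coefficients are $\beta_t$. This is a preconditioned form of the algorithm of Zinkevich (2003).

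**Theorem 3.1.** *If $T\ge\kappa^{-2}$, the proper estimator (1) satisfies, uniformly over $\mathfrak P_\kappa$,*

$$\mathcal E\lesssim V_1+S+\kappa^2s^2+\delta .$$

### 3.2 Shrinkage

Now replace the projection by linear shrinkage. With $D=\Gamma(A^{-1}-I)$, define

$$\beta_{t+1}=\beta_t+\Lambda(g_t-D\beta_t),\qquad\hat h_t=\beta_t^\top\Phi .\tag{2}$$

This is a leaky least mean squares filter (Widrow and Stearns, 1985). It uses $O(Q)$ arithmetic operations per step, and its output may leave $\mathcal H$.

**Theorem 3.2.** *Suppose $T\ge\kappa^{-2}$, $V_3\le1/4$, and $s\sqrt{a_j}\ge4\Gamma$ for all $j\le Q$. Then (2) satisfies, uniformly over $\mathfrak P_\kappa$,*

$$\mathcal E\lesssim V_3+S+\kappa^2s^2+\delta .$$

*If $h_t^*\in\mathcal H$ for all $t$, then $\delta$ can be replaced by $\delta^2$.*

Each coordinate now contributes $a_j^{3/2}/s$ to the variance instead of $a_j^{1/2}/s$. Because (2) is linear and the data are independent, its mean follows a noiseless gradient recursion. Fluctuations around that mean cost only their variance, even where the risk gradient is large. Separating bias and variance is standard for stationary least mean squares (Bach and Moulines, 2013). Our proof must also handle Gram matrices that change at every step and do not commute with $\Lambda$.

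## 4 Linear Regression

Taking $Q=p$, $A=I$, and $s=(p/\kappa^2)^{1/3}$ in Theorem 3.1 gives the following.

**Corollary 4.1.** *Let $\mathcal H\subset\operatorname{span}(\phi_1,\dots,\phi_p)$ and $\sum_{j\le p}\phi_j^2\le Lp$. If $T\ge\kappa^{-2}$, then (1) attains $\mathcal E\lesssim(p\kappa)^{2/3}$ on $\mathfrak P_\kappa$.*

Brock and Nagler (2026b) obtain this rate, up to logarithms, for Lipschitz drift in a correctly specified linear model. On average over time, it requires neither correct specification nor interior oracles. This agrees with the dynamic regret theory for curved losses.

## 5 Nonparametric Regression

Let $\mathcal M^{\rm all}$ be the infimum of $\sup_{\mathfrak P_\kappa}\mathcal E$ over all estimators, and $\mathcal M^{\rm prop}$ the infimum over proper estimators. Define $\mathcal M^{\rm spec}$ like $\mathcal M^{\rm all}$, with the supremum restricted to sequences having $h_t^*\in\mathcal H$ for all $t$.

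**Theorem 5.1.** *Assume (A2)–(A4). There is $\kappa_0>0$ such that, for $\kappa\le\kappa_0$ and $T\ge\kappa^{-2}$,*

$$\begin{aligned}
\mathcal M^{\rm spec}&\asymp\kappa^{2r/(3r+1)},\\
\mathcal M^{\rm prop}&\asymp\kappa^{2r/(3r+1)}+\kappa^{r/(r+1)}&&(r\ne1),\\
\mathcal M^{\rm all}&\asymp\kappa^{2r/(3r+1)}+\kappa^{r}&&(r\ne1/3).
\end{aligned}$$

*At the excluded values, the lower bounds remain valid and the upper bounds hold with an extra factor $\log(1/\kappa)$. All lower bounds hold already for stationary features and iid Gaussian noise.*

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Since the lower bounds use stationary features and noise, drift in either within (A1) does not affect the exponents. Misspecification does.

For Lipschitz functions on $[0,1]^d$, where $r=1/d$, the exponents of $\kappa$ are as follows. A star marks a possible logarithmic factor.

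| | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|
| correctly specified | $1/2$ | $2/5$ | $1/3$ | $2/(d+3)$ |
| misspecified, all estimators | $1/2$ | $2/5$ | $1/3^*$ | $1/d$ |
| misspecified, proper estimators | $1/2^*$ | $1/3$ | $1/4$ | $1/(d+1)$ |

**Horizon and Resolution.** Suppose $Z_t\sim\mu$ and $\Gamma=1$. The mean of the $j$th coordinate of (2) is then an exponentially weighted average of the past coefficients $\langle h_i^*,\phi_j\rangle$. It has horizon $s\sqrt{a_j}$ and is shrunk by $a_j$.

Our choice of $a_j$ decreases in $j$, so finer resolutions receive shorter memories. The reason is that the class is thin at fine resolutions, and even a slow oracle can cross it quickly. Proposition 2.1 shows that a single weighted oracle misses such crossings.

**Source of the Thresholds.** At resolution $q$, the class has width about $\varepsilon=q^{-r}$, and a crossing takes $\ell=\varepsilon/\kappa$ steps. If misspecification of size $\theta$ then appears along a normal, the oracle gains about $\theta\varepsilon$.

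A proper estimator misses this gain when the normal cannot be learned, that is, when $\theta^2\ell\lesssim q$. The loss is $\sqrt{\kappa q\varepsilon}$, which grows with $q$ when $r<1$.

An unrestricted estimator can predict part of the misspecification and recover about $\theta^4\ell/q$. Maximizing its net loss over $\theta$ gives $\varepsilon(\kappa q)^{1/3}$, which grows with $q$ only when $r<1/3$.

**Unknown Speed.** Suppose the responses and the functions in $\mathcal H$ are bounded by a known $M$. Run one copy of the estimator for each speed $2^{-k}\in[T^{-1/2},\kappa_0]$, and clip its predictions to $[-M,M]$. Average the copies by exponential weights with prior proportional to $2^{-k}$. The square loss is $1/(8M^2)$-exp-concave on this range, so the average loses at most $8M^2k/T$ against copy $k$ (Cesa-Bianchi and Lugosi, 2006, Section 3.3). Averaging preserves properness. The upper bounds for $\mathcal M^{\rm prop}$ and $\mathcal M^{\rm all}$ thus hold for $\kappa\le\kappa_0/2$ without knowledge of $\kappa$, with constants also depending on $M$.

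## 6 Discussion

Within (A1)–(A4), a slowly moving oracle suffices for small time-averaged excess risk. Whether its movement costs only a square depends on the smoothness of the class and on whether the estimator must stay in it. For $1/3<r<1$, a linear filter attains the correctly specified rate under arbitrary misspecification, while every proper estimator is polynomially slower in the worst case.

Our results assume independence, a known reference measure, and a uniform speed bound. We do not treat mixing data or structural breaks in the oracle. We also leave open the exact logarithms at the thresholds and the minimax rate at a fixed time.

## A Proof of the General Results

Let $|\cdot|$ be the Euclidean norm. Write $R_t(\beta)=R_t(\beta^\top\Phi)$ and

$$G_t=\mathbb E[\Phi(Z_t)\Phi(Z_t)^\top],\qquad b_t=\mathbb E[Y_t\Phi(Z_t)].$$

By (A1), $\gamma I\preceq G_t\preceq\Gamma I$. Let $\bar\beta_t$ be the coefficient vector of $\Pi_Q\bar h_t$, and set $\bar\beta_0=\bar\beta_1$. Then $|\bar\beta_t-\bar\beta_{t-1}|\le\kappa$.

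On the unit ball of $L_2(\mu)$, the risk $R_t$ is bounded and Lipschitz, with constants depending only on $B$ and $\Gamma$. Hence

$$|R_t(h)-R_t(\Pi_Qh)|\lesssim\delta\qquad\text{for all }h\in\mathcal H.\tag{3}$$

**Lemma A.1.** *For vectors $x_1=0,x_2,\dots,x_{T+1}$, put*

$$\Xi_t(x)=\|x_t-\bar\beta_t\|^2_{\Lambda^{-1}}-\|x_{t+1}-\bar\beta_t\|^2_{\Lambda^{-1}}-\gamma\|x_t-\bar\beta_t\|^2_{A^{-1}}.$$

*If $T\ge\kappa^{-2}$, then $T^{-1}\sum_{t\le T}\Xi_t(x)\lesssim\kappa^2s^2+S$.*

*Proof.* Let $e=x_t-\bar\beta_t$. Since $|\Lambda^{-1}e|=s\|e\|_{A^{-1}}$,

$$\|x_t-\bar\beta_{t-1}\|^2_{\Lambda^{-1}}\ge\|e\|^2_{\Lambda^{-1}}-2\kappa s\|e\|_{A^{-1}}\ge\|e\|^2_{\Lambda^{-1}}-\gamma\|e\|^2_{A^{-1}}-\frac{\kappa^2s^2}\gamma .$$

Therefore

$$\Xi_t(x)\le\|x_t-\bar\beta_{t-1}\|^2_{\Lambda^{-1}}-\|x_{t+1}-\bar\beta_t\|^2_{\Lambda^{-1}}+\frac{\kappa^2s^2}\gamma.$$

The first two terms telescope to at most

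$$\|\bar\beta_1\|^2_{\Lambda^{-1}}\le s|\bar\beta_1|\,\|\bar\beta_1\|_{A^{-1}}\le s\sqrt{1+S}.$$

Finally, $s\sqrt{1+S}/T\le\kappa^2s(1+\sqrt S)\lesssim\kappa^2s^2+S$. ∎

*Proof of Theorem 3.1.* Let $e_t=\beta_t-\bar\beta_t$. Since $\bar\beta_t\in\Theta$ and the projection is nonexpansive,

$$\|\beta_{t+1}-\bar\beta_t\|^2_{\Lambda^{-1}}\le\|e_t\|^2_{\Lambda^{-1}}+2g_t^\top e_t+\|g_t\|^2_\Lambda .$$

Given the past, $2g_t^\top e_t$ has mean $R_t(\bar\beta_t)-R_t(\beta_t)-\|e_t\|^2_{G_t}$. The last term has conditional mean at most $V_1R_t(\beta_t)\lesssim V_1$.

Both $\beta_t$ and $\bar\beta_t$ lie in $\Theta$, so

$$\|e_t\|^2_{G_t}\ge\gamma|e_t|^2\ge\gamma\|e_t\|^2_{A^{-1}}-4\gamma S .$$

It follows that

$$\mathbb ER_t(\beta_t)-R_t(\bar\beta_t)\le\mathbb E\,\Xi_t(\beta)+4\gamma S+CV_1.$$

Average over $t$, use Lemma A.1, and apply (3) to $\hat h_t$ and $\bar h_t$. ∎

*Proof of Theorem 3.2.* Since $V_3<\infty$, the map $\Phi$ is bounded, and all iterates are square integrable. Put

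$$K_t=G_t+D,\qquad m_t=\mathbb E\beta_t,\qquad f_t=\beta_t-m_t.$$

Then $K_t\succeq\gamma A^{-1}$. Because $X_t$ is independent of the past,

$$m_{t+1}=m_t+\Lambda(b_t-K_tm_t),\qquad f_{t+1}=(I-\Lambda K_t)f_t+\Lambda\zeta_t,$$

where $\zeta_t=g_t-(b_t-G_t\beta_t)$ has conditional mean zero. The risk is quadratic, so

$$\mathbb ER_t(\hat h_t)=R_t(m_t)+\mathbb E\|f_t\|^2_{G_t}.\tag{4}$$

*The mean.* Let $F_t(\beta)=R_t(\beta)+\|\beta\|_D^2$, $d_t=b_t-K_tm_t$, and $e_t=m_t-\bar\beta_t$. Expanding $F_t$ at $m_t$ gives

$$2d_t^\top e_t=F_t(\bar\beta_t)-F_t(m_t)-\|e_t\|^2_{K_t}.$$

Substitute this into

$$\|m_{t+1}-\bar\beta_t\|^2_{\Lambda^{-1}}=\|e_t\|^2_{\Lambda^{-1}}+2d_t^\top e_t+\|d_t\|_\Lambda^2$$

and use $K_t\succeq\gamma A^{-1}$ to obtain

$$F_t(m_t)-\|d_t\|^2_\Lambda\le F_t(\bar\beta_t)+\Xi_t(m).$$

By Cauchy–Schwarz, $|b_t-G_tm_t|^2\le\Gamma R_t(m_t)$. Also $\Lambda\preceq I/s$, and $\Lambda D\preceq I/4$ because $s\sqrt{a_j}\ge4\Gamma$. Thus

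$$\|d_t\|^2_\Lambda\le\frac{2\Gamma}sR_t(m_t)+\frac12\|m_t\|^2_D .$$

Since $\|\bar\beta_t\|_D^2\le\Gamma S$, we conclude that

$$(1-2\Gamma/s)R_t(m_t)\le R_t(\bar\beta_t)+\Gamma S+\Xi_t(m).\tag{5}$$

*The fluctuation.* We measure $f_t$ in a different norm. Let $W=sA^{1/2}$, so that $\Lambda=W^{-1}A$ and $W\succeq4\Gamma I$. For a vector $f$, put

$$x=f^\top G_tf,\qquad y=\Gamma f^\top(I-A)f.$$

We have $AK_t=G_t-(I-A)G_t+\Gamma(I-A)$ and $\|(I-A)f\|^2_{G_t}\le y$. Therefore

$$f^\top AK_tf\ge x-\sqrt{xy}+y\ge\frac{x+y}2 .$$

Writing instead $AK_t=AG_t+\Gamma(I-A)$ gives

$$|AK_tf|^2\le2|G_tf|^2+2\Gamma^2|(I-A)f|^2\le2\Gamma(x+y).$$

Consequently,

$$\|(I-\Lambda K_t)f\|_W^2=\|f\|_W^2-2f^\top AK_tf+\|AK_tf\|^2_{W^{-1}}\le\|f\|_W^2-\tfrac12\|f\|^2_{G_t}.$$

Since $\Lambda W\Lambda=A^{3/2}/s$,

$$\mathbb E\|\Lambda\zeta_t\|_W^2\le\mathbb E\|\Lambda g_t\|_W^2\le V_3\,\mathbb ER_t(\hat h_t).$$

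The cross term has mean zero, so

$$\mathbb E\|f_{t+1}\|_W^2\le\mathbb E\|f_t\|_W^2-\tfrac12\mathbb E\|f_t\|^2_{G_t}+V_3\,\mathbb ER_t(\hat h_t).$$

Summing from $f_1=0$ and using (4) gives

$$(1-2V_3)\sum_t\mathbb ER_t(\hat h_t)\le\sum_tR_t(m_t).\tag{6}$$

*Conclusion.* Combine (3), (5), (6), and Lemma A.1. As $2V_3\le1/2$ and $2\Gamma/s\le1/2$,

$$\frac1T\sum_t\mathbb ER_t(\hat h_t)\le(1+4V_3)\Big(1+\frac{4\Gamma}s\Big)\Big\{\frac1T\sum_tR_t(\bar h_t)+C(S+\kappa^2s^2+\delta)\Big\}.$$

Here $R_t(\bar h_t)\le R_t(0)\le B$, and $1/s\le V_3$ because $a_1=1$. This proves the first claim.

If $h_t^*\in\mathcal H$, then $R_t(\bar\beta_t)-R_t(\bar h_t)\le\Gamma\delta^2$. Using this in place of (3) proves the second. ∎

## B Upper Bounds in Theorem 5.1

**Correct Specification.** Let $q=\kappa^{-1/(3r+1)}$. Apply Theorem 3.2 with $Q=\lceil q\rceil$, $A=I$, and $s=q^{2r+1}$. Then $S=0$, and each of $V_3$, $\kappa^2s^2$, and $\delta^2$ is $O(q^{-2r})$. The conditions of the theorem hold for small $\kappa$.

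**Misspecification.** Let $\omega=1$ for estimator (1) and $\omega=3$ for estimator (2). For a real $q\in[1,Q]$, set

$$s=q^{2r+1},\qquad a_j=\min\{1,(q/j)^\lambda\},\qquad\lambda=\frac{4r+2}{\omega+2}.$$

This choice makes two exponents coincide:

$$\tau:=\lambda-2r=1-\frac{\lambda\omega}2=\frac{2(1-\omega r)}{\omega+2}.$$

The indices $j\le q$ contribute nothing to $S$ and at most $Lq^{-2r}$ to $V_\omega$. Consider the block $2^kq<j\le2^{k+1}q$. By (A3), it contributes $O((2^kq)^{-2r}2^{k\lambda})$ to $S$. By (A2), it contributes $O(2^kq\,2^{-k\lambda\omega/2}/s)$ to $V_\omega$. Both are $O(q^{-2r}2^{k\tau})$. Theorems 3.1 and 3.2 therefore give

$$\mathcal E\lesssim q^{-2r}\sum_{0\le k\le\log_2(Q/q)}2^{k\tau}+\kappa^2q^{4r+2}+Q^{-r}.\tag{7}$$

*Case $r\ge1/\omega$.* Take $q=\kappa^{-1/(3r+1)}$ and $Q=\lceil q^2\rceil$. The last two terms of (7) are $O(q^{-2r})$. The sum is bounded if $r>1/\omega$ and is $O(\log(1/\kappa))$ if $r=1/\omega$.

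*Case $r<1/\omega$.* Define $\varphi$ by $\kappa^2=\varphi^{3-\omega+2/r}$. Thus $\varphi=\kappa^{r/(r+1)}$ for $\omega=1$ and $\varphi=\kappa^r$ for $\omega=3$. Take

$$Q=\lceil\varphi^{-1/r}\rceil,\qquad q^{4r+2}=\varphi/\kappa^2=\varphi^{\omega-2-2/r}.$$

Then $1\le q\le Q$, and the last two terms of (7) are at most $\varphi$. Since $\tau>0$, the first is of order

$$q^{-\lambda}Q^\tau\asymp\big(\kappa^2\varphi^{2\omega-1-2/r}\big)^{1/(\omega+2)}=\varphi .$$

It remains to check the conditions of Theorem 3.2 when $\omega=3$. The bounds above show that $V_3\to0$ as $\kappa\to0$. Moreover, $\min_js\sqrt{a_j}=s(q/Q)^{(2r+1)/5}$ is of order $s^{4/5}$ in the first case and $\kappa^{r-1}$ in the second. Both diverge. ∎

## C Lower Bounds

Throughout, $Z_t\sim\mu$ and $Y_t=h_t^*(Z_t)+\eta_t$ with independent standard Gaussian noise. All regression functions below have norm at most $2$, so (A1) holds.

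Call $v$ a *normal at* $u\in\mathcal H$ if $\langle v,h-u\rangle\le0$ for all $h\in\mathcal H$. If $h_t^*=u+v$ for such a pair, then $\bar h_t=u$, because for every $h\in L_2(\mu)$,

$$R_t(h)-R_t(u)=\|h-u\|^2+2\langle v,u-h\rangle.\tag{8}$$

For an integer $q$, write

$$\varepsilon=q^{-r},\qquad\psi=\psi(\xi)=q^{-1/2}\sum_{j=1}^q\xi_j\phi_{q+j},\qquad\xi\in[-1,1]^q .$$

Then $\|\psi\|\le1$, and $c_0\varepsilon\psi\in\mathcal H$ by (A4). By (A3),

$$|\langle g,h\rangle|\le C_0\varepsilon\|g\|\qquad\text{whenever }\Pi_qg=0\text{ and }h\in\mathcal H.\tag{9}$$

### C.1 Epochs and Information

Fix $u_0\in\mathcal H$ and $\rho,\theta\le1$. Suppose that each $\xi$ determines a point $u\in\mathcal H$ and a normal $v$ at $u$, with $\|u-u_0\|\le\rho$ and $\|v\|\le\theta$. Put $\ell=\lceil\rho/\kappa\rceil$.

Divide time into epochs of length $3\ell$, and draw an independent $\xi$ from a prior in each epoch. At step $i$ of the epoch, the regression function is

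$$\begin{cases}u_0+\frac i\ell(u-u_0),&1\le i\le\ell,\\ u+v,&\ell<i\le2\ell,\\ u+\frac{i-2\ell}\ell(u_0-u),&2\ell<i\le3\ell.\end{cases}$$

After the last complete epoch it equals $u_0$. Every realization belongs to $\mathfrak P_\kappa$.

Call $\ell<i\le2\ell$ the *middle steps*. For small $\kappa$ and $T\ge\kappa^{-2}$, they make up at least one sixth of all times. At every other time the model is correctly specified, so every predictor has nonnegative excess risk. It therefore suffices to bound from below the prior average of the excess risk at a middle step.

At such a step, let $\mathcal F$ be generated by the past observations and the estimator's randomness. Let $J$ be the mutual information between $\mathcal F$ and the current $\xi$. Only observations from the current epoch contribute. Comparing their law with the law under regression function $u_0$ gives

$$J\le\frac12\sum_i\mathbb E\|h_i^*-u_0\|^2\le\ell(\rho+\theta)^2,\tag{10}$$

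where the sum runs over the earlier steps of the epoch.

We use the following standard consequence of the variational formula for relative entropy.

**Lemma C.1.** *Let $F$ take values in a Hilbert space, and suppose $\log\mathbb E_\pi e^{\langle g,F\rangle}\le c^2\|g\|^2/2$ for all $g$. Then $\|\mathbb E_{\pi'}F\|^2\le2c^2\,\mathrm{KL}(\pi'\|\pi)$ for every probability measure $\pi'$.*

*Proof.* We have $\langle g,\mathbb E_{\pi'}F\rangle\le\mathrm{KL}(\pi'\|\pi)+c^2\|g\|^2/2$. Take $g=\mathbb E_{\pi'}F/c^2$. ∎

The hypothesis holds in two cases.

1. The measure $\pi$ is uniform on $\{-1,1\}^q$, $F=\psi$, and $c^2=1/q$. This is Hoeffding's lemma.
2. The measure $\pi$ is uniform on $[-1,1]^q$, and $F$ is odd and $c$-Lipschitz. Indeed, $\pi$ is a $1$-Lipschitz image of the standard Gaussian measure. Under that measure, a centered $k$-Lipschitz function $f$ satisfies $\log\mathbb Ee^f\le k^2/2$ (Boucheron et al., 2013, Theorem 5.5).

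### C.2 Arbitrary Estimators

Let $u_0=0$ and let $\xi$ be uniform on $[-1,1]^q$, so that $\mathbb E\|\psi\|^2=1/3$. Suppose $u$ and $v$ are odd in $\xi$, with Lipschitz constants $\rho/\sqrt q$ and $\theta/\sqrt q$.

The right side of (8) equals

$$\|h\|^2-2\langle h,u+v\rangle+\|u\|^2+2\langle u,v\rangle.$$

For $h=\hat h_t$, the first two terms have conditional mean at least $-\|\mathbb E[u+v\mid\mathcal F]\|^2$. Applying Lemma C.1 to the posterior of $\xi$ shows that the expected excess risk at a middle step is at least

$$\mathbb E\|u\|^2+2\,\mathbb E\langle u,v\rangle-\frac{2(\rho+\theta)^2J}q.\tag{11}$$

In each application of (11) below, $\rho\to0$ and $\rho/\kappa\to\infty$ as $\kappa\to0$. We may thus assume $\ell\le2\rho/\kappa$.

**The Bound $\kappa^{2r/(3r+1)}$.** Take $u=c_0\varepsilon\psi$, $v=0$, $\rho=c_0\varepsilon$, and $\theta=0$. By (10), expression (11) is at least

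$$\rho^2\Big(\frac13-\frac{4\rho^3}{\kappa q}\Big).$$

For $q=\lceil(24c_0^3/\kappa)^{1/(3r+1)}\rceil$, this is at least $\rho^2/6\asymp\kappa^{2r/(3r+1)}$. The construction is correctly specified, so it bounds all three minimax risks.

**Boundary Points Near the Origin.** For $\theta\in(0,1]$, put

$$\rho=6C_0\varepsilon,\qquad u=\arg\min_{h\in\mathcal H}\|h-\rho\psi\|,\qquad v=\frac\theta\rho(\rho\psi-u).\tag{12}$$

Then $v$ is a normal at $u$. The projection onto $\mathcal H$ and its residual are both $1$-Lipschitz, and both are odd because $\mathcal H=-\mathcal H$. Hence $u$ and $v$ have the required norms and Lipschitz constants.

Test the normal against $c_0\varepsilon\psi\in\mathcal H$ and use (9):

$$\langle v,u\rangle\ge c_0\varepsilon\langle v,\psi\rangle\ge c_0\theta\varepsilon\big(\|\psi\|^2-\tfrac16\big).\tag{13}$$

In particular, $2\,\mathbb E\langle u,v\rangle\ge c_0\theta\varepsilon/3$.

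**The Bound $\kappa^r$.** This is needed only for $r<1/3$. Use (12) with $q=\lceil1/\kappa\rceil$ and a fixed $\theta$. For small $\kappa$, we have $\rho\le\theta$ and $\ell/q\le2\rho=12C_0\varepsilon$. By (10) and (13), expression (11) is at least

$$\big(c_0\theta/3-384C_0\theta^4\big)\varepsilon .$$

For a sufficiently small constant $\theta$, this is of order $\varepsilon\asymp\kappa^r$.

*Proof of Proposition 2.2.* Use (12) with $q=\lceil\kappa^{-1/(2r+1)}\rceil$ and a fixed $\theta$. Keep $h_t^*=0$ until the start of a single epoch whose first middle step is $T$. The normal has not yet been observed at that time, so the first inequality in (10) gives $J\le\ell\rho^2/2\le\rho^3/\kappa$.

Since $\varepsilon^2\le\kappa q$, we obtain $J/q\le(6C_0)^3\varepsilon$. For small $\kappa$, we have $\rho\le\theta$, and (11) is at least

$$\big(c_0\theta/3-8(6C_0)^3\theta^2\big)\varepsilon .$$

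Choose $\theta$ to be a sufficiently small constant. ∎

### C.3 Proper Estimators

Here we need normals orthogonal to $\phi_1,\dots,\phi_q$. The corresponding boundary points may be far apart, so we select a large cluster of them.

First, $\mathcal H$ can be covered by $\exp(Cx^{-1/r})$ balls of radius $x\le1$ with centers in $\mathcal H$. To see this, choose $K$ with $2^{-Kr}\asymp x$. For $0\le k\le K$, the coefficients with $2^{k-1}<j\le2^k$ lie in a ball of dimension at most $2^k$ and radius $O(2^{-kr})$. Cover that ball at radius $x2^{k-K}$. The product cover has radius $O(x)$, including the tail, and log-cardinality at most

$$\sum_{k\le K}2^k\log\big(1+C2^{(K-k)(r+1)}\big)\lesssim2^K.$$

Rescaling $x$ and moving the centers into $\mathcal H$ proves the claim.

Now let $q=\lceil\kappa^{-1/(r+1)}\rceil$. For $\xi\in\{-1,1\}^q$, let $u=u(\xi)$ maximize $\langle\psi,h\rangle$ over $\mathcal H$. Then $v=\theta\psi$ is a normal at $u$. Since $\|\psi\|=1$, condition (A4) gives $\langle\psi,u\rangle\ge c_0\varepsilon$.

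Put $\chi=c_0^2/(16C_0^2)$. Choose a constant $C_1$ such that, for small $\kappa$, at most $e^{\chi q}$ balls of radius $\rho=C_1\varepsilon$ cover $\mathcal H$. One of these balls, with center $u_0$, contains $u(\xi)$ for all $\xi$ in a set $E$ with $|E|\ge2^qe^{-\chi q}$.

Use the epochs of Section C.1 with the uniform prior on $E$. Since $\varepsilon/\kappa\le q$, we have $\ell\le(C_1+1)q$. Fix $\theta\in(0,1]$ with $4\theta^2(C_1+1)\le\chi$. For small $\kappa$, we have $\rho\le\theta$, so (10) gives $J\le\chi q$.

The expected relative entropy of the posterior with respect to the uniform law on $\{-1,1\}^q$ is

$$J+\log(2^q/|E|)\le2\chi q.$$

Lemma C.1 yields $\mathbb E\|\mathbb E[\psi\mid\mathcal F]\|^2\le4\chi$. For $\hat h_t\in\mathcal H$, inequality (9) then gives

$$\mathbb E\langle\psi,\hat h_t\rangle=\mathbb E\big\langle\mathbb E[\psi\mid\mathcal F],\hat h_t\big\rangle\le2C_0\varepsilon\sqrt\chi=\frac{c_0\varepsilon}2 .$$

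By (8), the expected excess risk at each middle step is at least $c_0\theta\varepsilon\asymp\kappa^{r/(r+1)}$. Together with Section C.2 and Appendix B, this proves Theorem 5.1. ∎

### C.4 Weighted Oracles

*Proof of Proposition 2.1.* Let $\ell=\lfloor N/128\rfloor$, and let $q$ be the smallest positive integer with

$$\varepsilon=q^{-r}\le\min\Big\{1,\ \frac{\kappa\ell}{12C_0},\ \frac{c_0}{108C_0^2}\Big\}.$$

Then $\varepsilon\asymp\min\{1,\kappa N\}$. Take $u$ and $v$ from (12), with $\xi=(1,\dots,1)$ and $\theta=1$. By (13) and the choice of $q$,

$$\langle v,u\rangle\ge\tfrac56c_0\varepsilon,\qquad\|u\|^2\le\tfrac13c_0\varepsilon,\qquad2\|u\|\le\kappa\ell .$$

Declare each epoch of length $3\ell$ active independently with probability $1/16$. In an inactive epoch, set $h_t^*=-u-v$, so that the oracle is $-u$. In an active epoch, follow the schedule of Section C.1 with $u_0=-u$ and the present $\ell$. Every realization, stopped at time $T$, belongs to $\mathfrak P_\kappa$.

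Fix a middle step $t>T/2$, and condition on its epoch being active. By Cauchy–Schwarz, the earlier steps of that epoch have total weight at most $\sqrt{2\ell/N}\le1/8$. By Markov's inequality, with probability at least $1/2$ the earlier active epochs also have total weight at most $1/8$. On this event,

$$\sum_iw_ih_i^*=\alpha u-\alpha'v\qquad\text{with }|\alpha|\le1\text{ and }\alpha'\ge\tfrac12 .$$

For $h\in\mathcal H$, put $\Delta=R^w(h)-R^w(\bar h_w)\ge0$. Since $0\in\mathcal H$,

$$\Delta\ge R^w(h)-R^w(0)=\|h\|^2-2\alpha\langle u,h\rangle+2\alpha'\langle v,h\rangle\ge2\alpha'\langle v,h\rangle-\|u\|^2 .$$

Thus $\langle v,h\rangle\le\Delta+\|u\|^2$, and (8) gives

$$R_t(h)-R_t(\bar h_t)+2\Delta\ge2\langle v,u\rangle-2\|u\|^2\ge c_0\varepsilon .$$

For each middle step after $T/2$, this holds for all $h\in\mathcal H$ with probability at least $1/32$. The assumption on the weights forces $N\le T/2$, so there are at least $T/7$ such steps. Some realization therefore satisfies the inequality at no fewer than $T/224$ times. ∎

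## D Hölder Classes

Let $\mu$ be Lebesgue measure on $[0,1]^d$. Let $\mathcal H$ consist of the functions whose derivatives up to order $k=\lceil\sigma\rceil-1$ are bounded by one, and whose derivatives of order $k$ are $(\sigma-k)$-Hölder with constant one. This class is compact, convex, and symmetric.

Take a sufficiently regular boundary-corrected wavelet basis, ordered by level. We use the following standard facts (Giné and Nickl, 2016, Section 4.3).

- Level $l$ contains of order $2^{ld}$ functions, whose supports have bounded overlap.
- Their derivatives of order $i\le\lceil\sigma\rceil$ are $O(2^{l(i+d/2)})$.
- The level-$l$ coefficients of every $h\in\mathcal H$ are $O(2^{-l(\sigma+d/2)})$.

The first two facts give (A2). The first and third give (A3) with $r=\sigma/d$. The indices $q+1,\dots,2q$ meet a bounded number of levels, each with $2^{ld}\asymp q$. The function in (A4) therefore has derivatives of order $i\le\lceil\sigma\rceil$ of size $O(c_0q^{(i-\sigma)/d})$. Its Hölder norm is $O(c_0)$, which gives (A4) for sufficiently small $c_0$.
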